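\documentclass{elsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Every finite dynamics of period at most two occurs in a retrieval valley of the fully connected Blume-Emery-Griffiths neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero-temperature parallel dynamics of the Blume-Emery-Griffiths network with Hebbian couplings and no self-coupling is studied rigorously at extensive loading $\alpha$. A valley is a Hamming ball around a stored pattern that is bounded by an extensive energy barrier. Valleys exist for small $\alpha$. For every pattern activity it is shown that, with high probability, a valley contains exponentially many macroscopically separated fixed points, at energies arbitrarily close to its bottom. Up to $o(N)$ neurons, each of them has a gap of fixed width in its local field distribution and attracts a ball of macroscopic radius. Furthermore, a map of a finite set into itself is realized by the dynamics on disjoint macroscopic balls of the valley if and only if its cycles have length at most two. Both results also hold in the full configuration space, for every $\alpha>0$. They are existence results: no claim is made that these states are reached from a random initial condition.
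\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
The Blume-Emery-Griffiths (BEG) network is the three-state associative memory suggested by the mutual information between neurons and patterns \cite{DK}, \cite{BV}. Its parallel dynamics at zero temperature has been analysed by Boll\'e, Busquets Blanco and Shim \cite{BBS}. Their treatment of long times has three steps. A Lyapunov function shows that trajectories end in fixed points or two-cycles. The two-cycles are set aside. Finally, the stationary single-neuron equation, which has several solutions, is given a unique one by a Maxwell construction in the plane of the two local fields. The outcome is the replica-symmetric retrieval state, whose local field distribution has a gap along the lines where the gain function jumps. The gap is expected to close in the exact equilibrium solution (see also \cite{CS}, \cite{BS}). In later simulations two-cycles did occur, but involved less than $0.5\%$ of the neurons \cite{BB}.

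This leaves open what the dynamics near a stored pattern really looks like. Is there one retrieval attractor on the macroscopic scale? Can a stationary state have a gap? Can a finite fraction of the neurons oscillate? More generally, does anything besides the Lyapunov function restrict the motion?

The rigorous results known to us stop short of these questions. For the Hopfield model Newman \cite{N} proved that the patterns are surrounded by energy barriers at small loading. Koml\'os and Paturi \cite{KP} proved convergence into a small neighbourhood of the pattern and found exponentially many extraneous stable states, but did not resolve the inside of that neighbourhood. The free energy has been obtained recently \cite{ABC}. For the BEG network the error-free capacity is treated in \cite{LV}. Metastable states near a pattern \cite{G} and states with a gap \cite{TA} have been counted in the annealed approximation, which gives only upper bounds. Gapped states have been shown to exist in the Sherrington-Kirkpatrick (SK) model without a field, by second moment computations with a numerical step \cite{DGZ}, \cite{MSS}. That method is inconclusive at low energies \cite{DGZ}. Rare gapped minima at low energy have been predicted for vector spin glasses \cite{FNR}.

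In this work we answer the four questions for every activity, and for every loading at which the pattern has an energy barrier. The valley behind the barrier contains exponentially many macroscopically distinct fixed points with a gap, arbitrarily close to its bottom (Theorem~\ref{thm:fix}). Furthermore, every finite dynamical system with periods at most two is realized in the valley on balls of macroscopic radius (Theorem~\ref{thm:map}). This is a converse to the Lyapunov argument.

We compute no moments of the number of fixed points. Instead we show that the low-lying states are so numerous, and have so few marginal neurons, that one can afford to choose the local fields of these neurons one at a time. Several ingredients are adapted from earlier work: the Palmer-Pond stability argument \cite{PP}, Ekeland's variational principle \cite{E}, the cavity method and the successive addition of perceptron constraints \cite{T2}, Gaussian projections of high-dimensional measures \cite{DF}, decompositions of measures into weakly correlated pieces \cite{El}, and the simulation of feed-forward circuits by symmetric networks with decreasing weights (see \cite{O}).

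Section~\ref{sec:mod} defines the model and states the theorems. Section~\ref{sec:str} collects properties of the local fields. The low-lying states are studied in Section~\ref{sec:low}, and the recursive scheme that prescribes local fields is given in Section~\ref{sec:rec}. It is applied to fixed points in Section~\ref{sec:fix} and to two-cycles and transients in Section~\ref{sec:cyc}. Section~\ref{sec:con} concludes. Three technical lemmas are proved in Appendices A and B.

\section{The model}
\label{sec:mod}
The network has $N$ neurons $\sigma_i\in\{-1,0,1\}$. It stores patterns $\xi^0,\ldots,\xi^p$, $p=\lfloor\alpha N\rfloor$, whose entries are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. Here $0<a<1$ and $\alpha>0$. The pattern to be retrieved is $\xi=\xi^0$. We put
\[
u(s)=(s,s^2),\qquad v_i^\mu=(\xi_i^\mu/a,\ \eta_i^\mu),\qquad
\eta_i^\mu=\frac{(\xi_i^\mu)^2-a}{a(1-a)} .
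\]
The two components of $v_i^\mu$ are bounded, centred and uncorrelated, with variances $\gamma_1,\gamma_2\ge1$. The couplings are
\[
J_{ij}=\frac1N\sum_\mu v_{i,1}^\mu v_{j,1}^\mu,\qquad
K_{ij}=\frac1N\sum_\mu v_{i,2}^\mu v_{j,2}^\mu\quad(i\ne j),\qquad J_{ii}=K_{ii}=0 .
\]
With $\cJ=J\oplus K$ acting on $(\RR^2)^N$, the local fields are
\[
f_i(\sigma)=(h_i(\sigma),\theta_i(\sigma))=(\cJ u(\sigma))_i .
\]
The parallel dynamics $\cT$ gives every neuron the state $s$ that maximizes $u(s)\cdot f_i$. Ties go to the largest $s$. Apart from ties this is the gain function $\mathrm{sign}(h)\Theta(|h|+\theta)$ of \cite{BBS}. The \emph{stability} of a neuron is
\[
g_i(\sigma)=g(\sigma_i,f_i(\sigma)),\qquad g(s,f)=\min_{s'\ne s}\,(u(s)-u(s'))\cdot f .
\]
The function $g(s,\cdot)$ is positively homogeneous, superadditive and $2$-Lipschitz. So $g_i\ge w>0$ keeps $f_i$ at distance at least $w/2$ from the lines where the gain function jumps.

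Quantities indexed by neurons are normalized: $\langle x,y\rangle=N^{-1}\sum_ix_i\cdot y_i$, $\|x\|^2=\langle x,x\rangle$, $|S|=\#S/N$, and $d$ is the Hamming distance divided by $N$. The neural activity is $q(\sigma)=N^{-1}\sum_i\sigma_i^2$. With $\circ$ the componentwise product, the overlaps and residual overlaps are
\[
m^\mu(\sigma)=\frac1N\sum_jv_j^\mu\circ u(\sigma_j),\qquad r^\mu(\sigma)=\sqrt N\,m^\mu(\sigma).
\]
We work with minus the energy per neuron, $U(\sigma)=\frac12\langle u(\sigma),\cJ u(\sigma)\rangle$. For $x=u(\sigma')-u(\sigma)$,
\begin{equation}
U(\sigma')-U(\sigma)=\langle x,f(\sigma)\rangle+\tfrac12\langle x,\cJ x\rangle ,
\label{eq:exp}
\end{equation}
and $x_i\cdot f_i(\sigma)\le-g_i(\sigma)$ whenever $\sigma_i'\ne\sigma_i$. For a set $B$ of patterns, $\cJ^B$, $f^B$ and $U^B$ denote the contributions of these patterns. We write whp for ``with probability tending to one as $N\to\infty$''.

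Let $\Omega=\{\sigma:d(\sigma,\xi)\le\rho\}$. We call $\Omega$ a \emph{valley} if there is $\rho'\in(0,\rho)$ such that whp
\begin{equation}
U(\sigma)\le\max_\Omega U-\rho'\quad\mbox{for all }\sigma\in\Omega\setminus\Omega',\qquad
\Omega'=\{\sigma:d(\sigma,\xi)\le\rho-\rho'\}.
\label{eq:val}
\end{equation}
We check in Section~\ref{sec:str} that every sufficiently small $\rho$ gives a valley when $\alpha\le\alpha_0(a,\rho)$. The full configuration space, $\rho=1$, also counts as a valley for every $\alpha$, with $\Omega'=\Omega$ and $\rho'=1$. The bottom of a valley is
\[
\Omega_\zeta=\{\sigma\in\Omega:U(\sigma)\ge\max_\Omega U-\zeta\}.
\]

\begin{thm}
\label{thm:fix}
Let $0<a<1$, $\alpha>0$, $\zeta>0$, and let $\Omega$ be a valley. There are $\kappa>0$ and $\delta_N\to0$ such that whp $\Omega_\zeta$ contains at least $\exp(\kappa N)$ fixed points $\sigma$ of $\cT$, at mutual distances at least $\kappa$, with the following properties.

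(i) $g_i(\sigma)\ge\kappa$ for all but $\delta_NN$ neurons.

(ii) If $d(\sigma',\sigma)\le\kappa$, then $d(\cT^t\sigma',\sigma)\le4^{-t}\kappa+\delta_N$ for all $t\ge0$.
\end{thm}

Let $\Phi$ map a finite set $\mathcal X$ into itself. A \emph{realization} of $\Phi$ with radius $\kappa$ is a family of pairwise disjoint Hamming balls of radius $\kappa$, one for each $x\in\mathcal X$, such that $\cT$ maps the whole ball of $x$ into the ball of $\Phi(x)$.

\begin{thm}
\label{thm:map}
Let $0<a<1$, $\alpha>0$, $\zeta>0$, and let $\Omega$ be a valley. If all cycles of $\Phi$ have length at most two, there is $\kappa>0$ such that whp $\Phi$ has at least $\exp(\kappa N)$ mutually disjoint realizations with radius $\kappa$ inside $\Omega_\zeta$. If $\Phi$ has a longer cycle, it has no realization.
\end{thm}

The last sentence is the known Lyapunov argument \cite{GO}, \cite{BBS}. The tie rule amounts to adding an infinitesimal $h_0>0$ to every $h_i$. Along a trajectory, the quantity
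\[
\langle u(\sigma(t+1)),\cJ u(\sigma(t))\rangle+\frac{h_0}N\sum_i(\sigma_i(t+1)+\sigma_i(t))
\]
then increases strictly unless $\sigma(t+2)=\sigma(t)$. So no trajectory can visit three or more disjoint balls cyclically for ever.

We use the following conventions. Positive constants $c,C$ may change from line to line, and depend only on $a,\alpha,\rho,\rho'$ and $\Phi$. The proofs involve one small parameter $\ep$, which is fixed before $N\to\infty$. With $L=\log(1/\ep)$ we write $x\lesssim y$ if $x\le L^Cy$, and $x\ll y$ if $x\le\ep^cy$, for all small $\ep$. Integer parts are ignored. We condition on $\xi$ throughout, after discarding a set of $\xi$ of vanishing probability.

\section{Structure of the local fields}
\label{sec:str}
A neuron changes state in one of two ways. Up to signs, $u$ then changes by $e=(2,0)$ or by $e=(1,1)$. We put $W_e=e_1^2J+e_2^2K$, and $\omega(n)=C\sqrt{n\log(3/n)}$. The next lemma is proved in Appendix A.

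\begin{lem}
\label{lem:mat}
(a) Whp $\|\cJ^B\|\le C$ for all $B$ and $\sum_\mu|m^\mu(\sigma)|^2\le C$ for all $\sigma$. Both suprema have bounded expectation.

(b) Whp the restriction of $\cJ$ to any set $S$ of neurons has norm at most $\omega(|S|)$. For fixed $n$ and a fixed set $B\not\ni0$ of at most $\varphi N$ patterns, with probability $1-\exp(-c(n)N)$ all restrictions of $\cJ^B$ to sets with $|S|\le n$ have norm at most $\sqrt\varphi\,\omega(n)+\omega(n)^2$.

(c) For every $\delta>0$ there is $\vartheta>0$ such that, for each fixed $\Delta>0$, whp the following holds for $k=1,2$ and all $\sigma,\sigma'$. If $\|u_k(\sigma)-u_k(\sigma')\|^2\ge\Delta$, then $|r_k^\mu(\sigma)-r_k^\mu(\sigma')|\ge\vartheta\sqrt\Delta$ for all but $\delta p$ of the patterns $\mu\ge1$.

(d) Fix a small $n$ and put $\ell=\log(1/n)$. Whp, for both $e$ and either sign, every $S$ with $|S|=n$ contains a set $T$ with $|T|\ge n\ell^{-7}$ and $\pm(W_e\one_T)_i\ge\sqrt n\,\ell^{-7}$ for all $i\in T$.
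\end{lem}

Let $x$ be supported on $nN$ neurons, with $|x_i|\le2$. Applying (b) to the union of this support with any set of at most $nN$ further neurons gives
\begin{equation}
\big|\{i:|(\cJ x)_i|\ge w\}\big|\le4n\,\omega(2n)^2/w^2
\label{eq:few}
\end{equation}
whenever the right-hand side is less than $n$.

We can now check that valleys exist. At $\sigma=\xi$ the pattern $\mu=0$ contributes $v_i^0+o(1)$ to $f_i$, which gives a stability larger than $1$. The other patterns contribute a field of norm at most $C\sqrt\alpha$, with $C$ and $\omega$ uniform in $\alpha\le1$. By (\ref{eq:exp}), with $d=d(\sigma,\xi)$,
\[
U(\sigma)-U(\xi)\le-d+C\sqrt{\alpha d}+2d\,\omega(d).
\]
If $\rho$ and then $\alpha$ are small, this is at most $-d/2$ on $[\rho/2,\rho]$. So (\ref{eq:val}) holds with $\rho'=\rho/4$. We also note that $U(\xi)\to1$ for every $\alpha$, and that $U(\sigma)\ge1/2$ implies $q(\sigma)\ge c$ by (a).

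We call $\sigma$ \emph{$(w,n)$-gapped} if $g_i(\sigma)\ge w$ for all but $nN$ neurons.

\begin{lem}
\label{lem:trap}
Assume (a) and (b). Let $0<w\le1$, $\omega(2\Delta)\le w/8$ and $d=d(\sigma,\sigma')\le\Delta$.

(i) If $\sigma$ is $(w,n)$-gapped, then $U(\sigma')\le U(\sigma)-\frac34wd+C\sqrt n$.

(ii) If $g(\tau_i,f_i(\sigma))\ge w$ for all but $nN$ neurons, then $d(\cT\sigma',\tau)\le n+d/4$.
\end{lem}
\begin{pf}
In (\ref{eq:exp}) the linear term is at most $-w(d-n)+2\|f\|\sqrt n$, and the quadratic term is at most $2d\,\omega(d)$. This gives (i). By (\ref{eq:few}) the field changes by $w/2$ or more on at most $dN/4$ neurons. This gives (ii). \qed
\end{pf}

The signal-to-noise analysis splits a local field into a normally distributed part and a remainder. We need a version of this in which the patterns are fixed and the configuration is random. Let $\cC_V$ be the set of laws of $Z+(\sqrt V z,0)$, where $Z$ is any random vector in $\RR^2$ and $z$ is an independent standard Gaussian. This set is convex, translation invariant and weakly closed. The next lemma is proved in Appendix B.

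\begin{lem}
\label{lem:gauss}
Fix $V>0$. Let $\nu$ be a probability measure on a finite set. Let $b(\sigma)\in\RR^2$ and $m(\sigma)=(m^\mu(\sigma))_{\mu\in B}$, $\#B\le p$, be functions on this set with Euclidean norms at most $C$. Assume that every subset on which $m_1=(m_1^\mu)_{\mu\in B}$ has diameter at most $2\sqrt V$ has $\nu$-mass at most $\exp(-\sqrt N)$. Let $v^\mu$ be independent copies of $v_1^1$. Given these, let $\Lambda$ be the law of
\[
X(\sigma)=b(\sigma)+\sum_{\mu\in B}v^\mu\circ m^\mu(\sigma),\qquad\sigma\sim\nu .
\]
Then the bounded Lipschitz distance from $\Lambda$ to $\cC_V$ tends to zero in mean, uniformly in $\nu$, $b$ and $m$.
\end{lem}

Finally, resampling one entry $\xi_i^\mu$, $\mu\ge1$, changes $U(\sigma)$ by at most $C(|m^\mu(\sigma)|+1/N)/N$. We evaluate this change at the maximizer, or average it over the Gibbs measure. The one-sided Efron-Stein inequality \cite{BLM} and (a) then show that all maxima and free energies per neuron considered below have variance $O(1/N)$.

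\section{Low-lying states}
\label{sec:low}
Lemma~\ref{lem:gauss} only allows us to move $h$. This is enough to stabilize an active neuron. It is not enough for an inactive neuron near the point where the three regions of the gain function meet. We therefore give the activity a small reward, which makes all marginal neurons active. Put
\[
\lambda=\ep^{0.52},\qquad U_\lambda=U+\lambda q,\qquad
\cL=\{\sigma\in\Omega:U_\lambda(\sigma)\ge\max_\Omega U_\lambda-\ep\}.
\]
Whp $\cL\subset\Omega'$. We show first that $\cL$ has little entropy, and then that it is nevertheless spread out.

\begin{prop}
\label{prop:ent}
Whp $\#\cL\le\exp(\ep^{0.55}N)$.
\end{prop}
\begin{pf}
Let $G\propto\exp(\beta NU_\lambda)$ be the Gibbs measure on $\Omega$ with $\beta=\ep^{-0.44}$. Put $\Sigma=-N^{-1}\log\max G$. Then $\#\cL\le\exp(N(\Sigma+\beta\ep))$, and $\beta\ep=\ep^{0.56}$. Since $\Sigma$ has variance $O(1/N)$, it suffices to prove $\Pr(\Sigma\ge\beta\ep)\le1/2$ for large $N$.

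Call $\sigma$ \emph{$\Delta$-light} if the ball of radius $\Delta$ around it has $G$-mass at most $\exp(-\beta\ep N/2)$. We claim that for fixed $\Delta$, uniformly in $i$,
\begin{equation}
\EE\,G\big(\sigma\mbox{ is $\Delta$-light},\ g_i(\sigma)\le c\beta\Delta-\lambda\big)\le6\exp(-c'\beta^2\Delta)+o(1).
\label{eq:cav}
\end{equation}

Let $\nu$ be the Gibbs measure of the network without neuron $i$. If $\rho<1$, restrict it to configurations with at most $(\rho-\rho')N$ errors. By (\ref{eq:val}), $G(\Omega')\to1$. So up to $o(1)$ in total variation
\[
G(\sigma)\propto\nu(\sigma_{-i})\exp(\beta u(\sigma_i)\cdot X),\qquad X=f_i+(0,\lambda).
\]
The normalization is at least $1$, because of the state $\sigma_i=0$. The vector $X$ is a function of $\sigma_{-i}$ of the form considered in Lemma~\ref{lem:gauss}.

Let $\mathcal A$ be the set of $\sigma_{-i}$ whose ball of radius $\Delta$ has $\nu$-mass at most $\exp(-\beta\ep N/4)$. It does not depend on the entries $\xi_i^\mu$, $\mu\ge1$. Since $|X|\le C\sqrt N$, every light $\sigma\in\Omega'$ has $\sigma_{-i}\in\mathcal A$. The case $\nu(\mathcal A)\le1/N$ contributes $o(1)$ to (\ref{eq:cav}), because $X$ is sub-Gaussian. Otherwise we condition $\nu$ on $\mathcal A$, which can only increase the probability to be bounded. By Lemma~\ref{lem:mat}(c), the hypothesis of Lemma~\ref{lem:gauss} then holds with $V=c\Delta$.

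Suppose first that $X$ equals a constant plus $(\sqrt Vz,0)$. Put $Z_s=\EE_z\exp(\beta u(s)\cdot X)$. For $s\ne s'$,
\begin{align*}
\EE_z\big[\exp(\beta u(s)\cdot X);\,(u(s)-u(s'))\cdot X\le y\big]
&\le\EE_z\exp\big(\tfrac\beta2y+\tfrac\beta2(u(s)+u(s'))\cdot X\big)\\
&=\sqrt{Z_sZ_{s'}}\,\exp\big(\tfrac\beta2y-\tfrac18\beta^2V(s-s')^2\big).
\end{align*}
For $y=\beta V/8$, the relative weight of $\{g(s,X)\le y\}$ is therefore at most $6\exp(-\beta^2V/16)$. The bound extends to mixtures, hence to $\cC_V$. The event is closed, and $\EE\int\exp(4\beta|X|)\,d\Lambda$ is bounded in $N$. So the bound holds asymptotically for $\Lambda$, and (\ref{eq:cav}) follows.

We apply (\ref{eq:cav}) twice. Take first $\Delta=\ep^{0.57}$. A ball of this radius has at most $\exp(C\Delta LN)$ points, so on $\{\Sigma\ge\beta\ep\}$ all configurations are $\Delta$-light. Put $w=\ep^{0.14}$. By Markov's inequality,
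\[
\EE\big[G(\sigma\mbox{ is not $(w,\ep^4)$-gapped});\ \Sigma\ge\beta\ep\big]\le1/4 .
\]
Next take $\Delta=\ep^{0.3}$. If $\Sigma\ge\beta\ep$ and $\sigma$ is $(w,\ep^4)$-gapped, Lemma~\ref{lem:trap}(i) bounds the mass of its ball of radius $\Delta$ by
\[
G(\sigma)\exp(C\beta\ep^2N)\big(1+2\exp(-\beta w/2)\big)^N\le\exp(-\beta\ep N/2).
\]
So $\sigma$ is $\Delta$-light. But now $\beta\Delta=\ep^{-0.14}$ is large, whereas by Lemma~\ref{lem:mat}(a) every configuration has $g_i\le C$ for half of its neurons. Hence (\ref{eq:cav}) gives $\EE\,G(\sigma\mbox{ is $\Delta$-light})\le1/4$. Adding the two bounds proves the proposition. \qed
\end{pf}

The next lemma, proved in Appendix B, says that the non-condensed patterns carry a positive part of the optimal $U$. Put $\gamma=\gamma_1+\gamma_2$. For fixed $\sigma$ and $\mu\ge1$ we have $\EE|r^\mu(\sigma)|^2=\gamma q(\sigma)$.

\begin{lem}
\label{lem:bulk}
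There are $M,c>0$, independent of $\ep$, with the following property. Add $p'\le p$ independent patterns, and let $\sigma^*$ maximize $U_\lambda$ of the enlarged network over $\Omega$. Put $\chi(r)=\min(|r|^2,M^2)$. Whp, if $\sigma^*\in\Omega'$ then
\[
\frac1N\sum_{\mu=1}^{p+p'}\big(\chi(r^\mu(\sigma^*))-\gamma q(\sigma^*)\big)\ge c .
\]
\end{lem}

A set is called $R$-separated if its points have mutual distances at least $R$.

\begin{prop}
\label{prop:spread}
Whp there is $R=2^{-j}\in[\ep^{0.47}/2,1]$ such that $\cL$ has an $R$-separated subset with at least $\exp(kN)$ points, where $k=\ep^{1.01}/R$.
\end{prop}
\begin{pf}
Add $p'=c_1\ep N$ patterns, with contribution $U'$. Let $\sigma^\circ$ and $\sigma^*$ maximize $U_\lambda$ and $U_\lambda+U'$ over $\Omega$, ties being broken by a fixed order. Then
\[
0\le U_\lambda(\sigma^\circ)-U_\lambda(\sigma^*)\le U'(\sigma^*)-U'(\sigma^\circ).
\]
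We have $\EE U'(\sigma^\circ)=0$. Since $\sigma^*$ is a symmetric function of the patterns $\mu\ge1$, we also have $\EE U'(\sigma^*)\le Cp'/p$. For small $c_1$ it follows that $U_\lambda(\sigma^*)\ge\max_\Omega U_\lambda-\ep/4$ with probability at least $1/2$. Define
\[
Q(\sigma)=\frac1N\sum_{\mu>p}\big(\chi(r^\mu(\sigma))-\EE\chi(r^\mu(\sigma))\big),
\]
where the expectation is taken at fixed $\sigma$ and is at most $\gamma q(\sigma)$. Given the unordered collection of patterns, the new ones form a uniform sample, and $\chi$ is bounded. So by Lemma~\ref{lem:bulk}, $Q(\sigma^*)\ge c_2\ep$ on the above event, up to probability $o(1)$. We may take $c_2\le1/4$. The variable
\[
\max_{\sigma\in\Omega}\ \min\big\{Q(\sigma),\ U_\lambda(\sigma)-\EE\max_\Omega U_\lambda+\ep/2\big\}
\]
is therefore at least $c_2\ep-o(1)$ with probability at least $1/2-o(1)$. One entry changes $Q$ by $O(N^{-3/2})$, so this variable has variance $O(1/N)$. Hence whp
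\begin{equation}
\max_{\cL}Q\ge c_2\ep/2 .
\label{eq:Q}
\end{equation}

We bound the same maximum by chaining, given the old patterns. Since $\chi$ is Lipschitz, the $p'$ independent terms of $N(Q(\sigma)-Q(\sigma'))$ are sub-Gaussian with variance parameter $Cd(\sigma,\sigma')$. Thus
\[
\Pr\Big(Q(\sigma)-Q(\sigma')>C\sqrt{\ep\,d(\sigma,\sigma')\,y}\Big)\le\exp(-2yN),\qquad y>0 .
\]
Choose maximal $2^{-j}$-separated subsets of $\cL$ for $0\le j\le j_*$, where $\ep^{0.47}/2<2^{-j_*}\le\ep^{0.47}$. Suppose that each has fewer than $\exp(2^j\ep^{1.01}N)$ points. Link each point of $\cL$ to a nearest point at level $j_*$, and each point at level $j$ to a nearest point at level $j-1$. Level $0$ has at most three points, where $Q=o(1)$. Using Proposition~\ref{prop:ent} to count the first links, we find whp
\[
\max_\cL Q\le Cj_*\sqrt{\ep\cdot\ep^{1.01}}+C\sqrt{\ep\cdot\ep^{0.47}\cdot\ep^{0.55}}+o(1).
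\]
For small $\ep$ this contradicts (\ref{eq:Q}). \qed
\end{pf}

\begin{prop}
\label{prop:fam}
There is $n_0=\lambda^2L^C$ such that whp $\cL$ contains an $R/2$-separated set $\cF$ of $\exp(kN)$ configurations with the following properties. All neurons have $g_i\ge-3\lambda/2$. Those with $g_i<\lambda/2$ are active, and there are at most $n_0N$ of them.
\end{prop}
\begin{pf}
Replace each point $\tau$ of the set in Proposition~\ref{prop:spread} by a maximizer $\sigma$ of $U_\lambda-\frac\lambda2d(\cdot,\tau)$ over $\Omega$. Then $\sigma\in\cL$ and $d(\sigma,\tau)\le2\ep/\lambda\ll R$. By the triangle inequality,
\begin{equation}
U_\lambda(\sigma')\le U_\lambda(\sigma)+\tfrac\lambda2d(\sigma,\sigma')\qquad\mbox{for all }\sigma'\in\Omega .
\label{eq:ek}
\end{equation}
Changing one neuron gives $g_i\ge\lambda/2$ if $\sigma_i=0$, and $g_i\ge-3\lambda/2$ otherwise.

Suppose that $n_0N$ neurons have $g_i<\lambda/2$. A quarter of them share the same state and the same best alternative. Among these take the set $T$ of Lemma~\ref{lem:mat}(d), with the plus sign, and switch it to the alternative. By (\ref{eq:exp}), $U_\lambda$ grows by at least $|T|(c\sqrt{n_0}\,L^{-7}-3\lambda/2)$. This contradicts (\ref{eq:ek}) if the power of $L$ in $n_0$ is large enough. \qed
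\end{pf}

The point of this section is the inequality $n_0\lesssim\ep^{1.04}\ll\ep^{1.01}=kR$. We shall see that prescribing the field of one neuron costs an entropy of order about $1/R$. The family $\cF$ can therefore pay for all its marginal neurons.

\section{Recursive scheme for the local fields}
\label{sec:rec}
Fix constants $C_*$ and $\vartheta_*>0$, on which $c$ and $C$ may now depend. A \emph{request} for $\sigma\in\cF$ consists of a set $T$, a vector $e\in\{(2,0),(1,1)\}$ and real numbers $D_i$, $i\in T$, such that
\[
|T|\le n_0,\qquad|f_i(\sigma)|\le C_*\ \mbox{ for }i\in T,\qquad\sum_{i\in T}D_i^2\le C_*n_0N .
\]
The set $T$ may be empty. We put $\varphi=\ep^{0.001}$.

\begin{prop}
\label{prop:rec}
Let $\ep$ be small, and then let $\delta>0$ be arbitrary. Give each point of $\cF$ a request, which may depend on all the patterns. Whp there are $\sigma\in\cF$, with request $(T,e,D)$, and an $R/2$-separated set of at least $\exp(kN/4)$ configurations $\sigma'\in\Omega'$ such that:

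(i) $\sigma'=\sigma$ on $T$, and $U(\sigma')\ge\max_\Omega U-\ep^{1/3}$;

(ii) $g_i(\sigma')\ge\lambda/4$ for all but $\delta N$ of the neurons outside $T$;

(iii) $|e\cdot f_i(\sigma')-D_i|\le C\ep$ and $|\theta_i(\sigma')-\theta_i(\sigma)|\le\vartheta_*/2$ for all but $C\sqrt\varphi\,n_0N$ of the neurons in $T$.
\end{prop}
\begin{pf}
We may assume $\delta\le\sqrt\varphi\,n_0$. Rounding always means rounding to a multiple of $\ep$. There are at most $\exp(Cn_0LN)$ rounded vectors of bounded norm supported on $3n_0N$ neurons, and $n_0L\ll k$. So we can make such data common to a subfamily of $\cF$ at a negligible cost.

\emph{Step 1: erasing a block of entries.} For each $\sigma\in\cF$ choose a set $A$ with $|A|=2n_0$ that contains $T$ and all neurons with $g_i<\lambda/2$, and such that $A\setminus T$ is active. Pass to a subfamily on which $A$, $T$, $e$, $\sigma|_A$ and the rounded $D$ are constant. From now on $D$ is rounded.

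Let $B$ contain each pattern $\mu\ge1$ independently with probability $\varphi$. Let $f^\circ$ and $U^\circ$ be computed with $v_i^\mu$ replaced by $0$ for $i\in A$, $\mu\in B$. For $\mu\in B$ and $i\in A$ put
\[
m^{\circ\mu}(\sigma)=\frac1N\sum_{j\notin A}v_j^\mu\circ u(\sigma_j),\qquad
X_i(\sigma)=\sum_{\mu\in B}v_i^\mu\circ m^{\circ\mu}(\sigma).
\]
Then $|U-U^\circ|\le C\sqrt{n_0}$, and
\begin{equation}
f(\sigma)=f^\circ(\sigma)+z+X(\sigma)\one_A,\qquad z=\cJ^B(u(\sigma)\one_A).
\label{eq:dec}
\end{equation}
The vector $z$ depends on $\sigma$ only through $\sigma|_A$.

Fix the patterns and average over $B$. The variance of $X_i$ is at most $C\varphi$. Its mean is $\varphi$ times the part of $f_i$ that comes from the patterns $\mu\ge1$ and the neurons outside $A$. The remaining part of $f_i$ has bounded mean square over $A$. By Markov's inequality, with probability at least $3/4$, half of the subfamily satisfies
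\begin{equation}
|m^\circ(\sigma)|^2\le C\varphi,\qquad\sum_{i\in A}|X_i(\sigma)-\varphi f_i(\sigma)|^2\le C\varphi n_0N .
\label{eq:blk}
\end{equation}
By Lemma~\ref{lem:mat}(c), any two of its points satisfy
\begin{equation}
|m_1^\circ(\sigma)-m_1^\circ(\sigma')|^2\ge5V,\qquad V=c\varphi R,
\label{eq:sep}
\end{equation}
except with probability $\exp(-c\varphi N)$. Since $k\ll\varphi$, whp this holds for all pairs at once.

We draw $N$ independent sets $B$. Whp one of them satisfies (\ref{eq:blk}) and (\ref{eq:sep}), and all of them obey the second bound in Lemma~\ref{lem:mat}(b), with $C\varphi$ in place of $\varphi$. We keep such a set. The argument for (\ref{eq:few}) then shows that $Z=\{j:|z_j|\ge\lambda/100\}$ has $|Z|\lesssim\varphi n_0^2/\lambda^2\ll n_0$.

\emph{Step 2: labels.} Let $\hat z$ be the rounding of $z$ on $A\cup Z$, and zero elsewhere. For $i\in A$ let $y_i$ be the rounding of $f_i^\circ(\sigma)+\hat z_i$. Pass to a subfamily satisfying (\ref{eq:blk}) on which $y$ is constant. It still has at least $\exp(kN/2)$ points. Put
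\[
x_i=\max(0,-g(\sigma_i,y_i))\quad(i\in A\setminus T),\qquad x_i=|D_i-e\cdot y_i|\quad(i\in T).
\]
We have $y_i=(1-\varphi)f_i-(X_i-\varphi f_i)+O(\ep)$, and $g_i\ge-3\lambda/2$. Hence (\ref{eq:blk}) and the conditions on a request give
\begin{equation}
\sum_{i\in A}x_i^2\le Cn_0N .
\label{eq:x}
\end{equation}

A \emph{label} is any possible value of $(B,R,A,T,e,\sigma|_A,D,\hat z,y)$ that satisfies (\ref{eq:x}), where $B$ is one of the $N$ sets drawn. There are at most $\exp(Cn_0LN)$ labels. For each label let $\cK$ be a largest $R/2$-separated subset of $\Omega'$ in which all pairs satisfy (\ref{eq:sep}), and in which each point has the given restriction to $A$ and satisfies
\begin{gather*}
U^\circ(\sigma)\ge\max_\Omega U^\circ-\ep^{0.4},\qquad|m^\circ(\sigma)|^2\le C\varphi,\\
g(\sigma_j,f_j^\circ(\sigma)+\hat z_j)\ge0.4\lambda\quad(j\notin A),\qquad
|f_i^\circ(\sigma)+\hat z_i-y_i|\le2\ep\quad(i\in A).
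\end{gather*}
For a fixed label, $\cK$ is independent of the erased entries. For the label just constructed, our subfamily meets all these conditions, so $\#\cK\ge\exp(kN/2)$.

\emph{Step 3: the recursion.} Fix any label with $\#\cK\ge\exp(kN/2)$. We reveal the erased entries one neuron $i\in A$ at a time, and shrink $\cK$ as we go. We stop if fewer than $\exp(kN/4)$ points remain.

Let $\Lambda_i$ be the law of $X_i(\sigma)$ for $\sigma$ uniform on the current set. Let $t_i$ be the least $t$ with $\Lambda_i(|X|\le t)\ge3/4$, and put $t_i=0$ after stopping. The target for neuron $i$ is
\[
\mathcal O_i=\begin{cases}
\{X:g(\sigma_i,X)>x_i+1\},&i\in A\setminus T,\\
\{X:|e\cdot(y_i+X)-D_i|<\ep,\ |X_2|<\vartheta_*/4\},&i\in T.
\end{cases}
\]
We say that $i$ is \emph{served} if
\begin{equation}
\Lambda_i(\mathcal O_i)\ge\exp\big(-C(1+t_i^2+x_i^2)/V\big).
\label{eq:serve}
\end{equation}
In that case we keep only the configurations with $X_i(\sigma)\in\mathcal O_i$. Otherwise we keep all of them.

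Each $X_i(\sigma)$ is sub-Gaussian with variance parameter $C\varphi$. So, given the past, $\Pr(t_i>t)\le16\exp(-ct^2/\varphi)$. Multiplying the conditional exponential moments, we get
\begin{equation}
\sum_{i\in A}t_i^2\le\sqrt\varphi\,n_0N
\label{eq:t}
\end{equation}
except with probability $\exp(-cn_0N/\sqrt\varphi)$.

Fix a large $M'$. Call $i$ \emph{regular} if $t_i,x_i\le M'$ and, when $i\in T$, also $t_i\le\vartheta_*/20$. A regular neuron is served whenever $\Lambda_i$ is close enough to $\cC_V$. Indeed, in the approximating law the non-Gaussian summand then has norm at most $t_i+3\sqrt V$ with probability at least $1/2$. From any such point, a Gaussian displacement of $h$ by at most $C(1+t_i+x_i)$ reaches an interval of length $c\ep$ that lies inside $\mathcal O_i$, at distance $c\ep$ from its boundary. Here we use that $\sigma_i\ne0$ on $A\setminus T$ and that $e_1\ne0$. Since $L\le1/V$, this gives (\ref{eq:serve}).

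By (\ref{eq:sep}), Lemma~\ref{lem:gauss} applies to the current set. So the conditional probability that a neuron is regular but not served is $o(1)$. The probability of more than $\delta N/2$ such neurons is at most $2^No(1)^{\delta N/2}$.

Since $L\ll1/\sqrt\varphi$, both exceptional probabilities are small enough for a union bound over all labels. Outside these events, (\ref{eq:x})--(\ref{eq:t}) show that $\cK$ shrinks in total by a factor at most $\exp(Cn_0N/V)$. Now
\[
n_0/V\lesssim\ep^{1.039}/R\ll k ,
\]
so the recursion never stops and leaves at least $\exp(kN/4)$ points. If $M'$ is large in terms of $\delta$, at most $\delta N$ neurons of $A\setminus T$ and at most $C\sqrt\varphi\,n_0N$ neurons of $T$ are not served.

\emph{Step 4: the true fields.} Apply Step 3 to the label of Step 2. Let $\sigma$ be in the subfamily, and let $\sigma'$ be a surviving configuration. Then (i) holds. By (\ref{eq:dec}), $g_j(\sigma')\ge0.4\lambda-\lambda/50$ for $j\notin A$. On $A$ we have $f_i(\sigma')=y_i+X_i(\sigma')+O(\ep)$. So a served $i\in A\setminus T$ has $g_i(\sigma')\ge1-C\ep$ by superadditivity, which proves (ii). A served $i\in T$ satisfies the first inequality in (iii). It satisfies the second unless $|X_i(\sigma)|>\vartheta_*/8$, and by (\ref{eq:blk}) this happens for at most $C\varphi n_0N$ neurons of $T$. \qed
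\end{pf}

\section{Fixed points}
\label{sec:fix}
We prove Theorem~\ref{thm:fix}. Take $\ep^{1/3}\le\zeta$ and apply Proposition~\ref{prop:rec} with empty requests. Each resulting $\sigma'$ is $(w,\delta)$-gapped with $w=\lambda/4$. Choose $\Delta\le\rho'$ with $\omega(2\Delta)\le w/16$. Note that $w$ and $\Delta$ do not depend on $\delta$.

Let $\sigma$ maximize $U$ on the ball of radius $\Delta$ around $\sigma'$. Among maximizers take one with the largest $\sum_i\sigma_i$. By Lemma~\ref{lem:trap}(i),
\[
d(\sigma,\sigma')\le C\sqrt\delta/w .
\]
For small $\delta$ the point $\sigma$ is therefore interior to the ball. Since there is no self-coupling, (\ref{eq:exp}) shows that it is a fixed point of $\cT$. These fixed points lie in $\Omega_\zeta$ and are $R/4$-separated.

Moreover $\|f(\sigma)-f(\sigma')\|^2\le C\sqrt\delta/w$. So $\sigma$ is $(w/2,\delta')$-gapped, with $\delta'\to0$ as $\delta\to0$. By Lemma~\ref{lem:trap}(ii) with $\tau=\sigma$, one step of the dynamics takes a distance $d\le\Delta$ from $\sigma$ to a distance at most $\delta'+d/4$.

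Take $\kappa$ smaller than $\ep^{1.01}/4$, $w/2$ and $\Delta$. The above holds whp for each fixed $\delta$. It therefore holds whp along a sequence $\delta\to0$ that decreases slowly enough. Theorem~\ref{thm:fix} follows with $\delta_N=2\delta'$.

\section{Two-cycles and transients}
\label{sec:cyc}
To prove Theorem~\ref{thm:map} we select small blocks of neurons that are wired like a circuit for $\Phi$. Proposition~\ref{prop:rec} then sets their thresholds and keeps the rest of the network still. We first need a supply of neurons whose fields stay away from the point where the three regions meet.

\begin{lem}
\label{lem:pool}
There are $\vartheta_*,C_*>0$ such that whp every $\sigma$ with $U(\sigma)\ge1/2$ has a set $P_0$, $|P_0|\ge1/10$, on which $|f_i|\le C_*$ and either always $\theta_i\ge\vartheta_*$ or always $\theta_i\le-\vartheta_*$.
\end{lem}
\begin{pf}
By Lemma~\ref{lem:mat}(a) it suffices to find $N/4$ neurons with $|\theta_i|\ge\vartheta_*$. Fix $\sigma$ with $q(\sigma)\ge c$. Group all but at most two neurons into pairs $i,j$ with $\sigma_i^2=\sigma_j^2$. Condition on the unordered pairs $\{\eta_i^\mu,\eta_j^\mu\}$, $\mu\ge1$, which determine the $m_2^\mu$. Then
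\[
\theta_i-\theta_j=\mathrm{const}+\sum_{\mu\ge1}(\eta_i^\mu-\eta_j^\mu)\big(m_2^\mu-\sigma_i^2(\eta_i^\mu+\eta_j^\mu)/N\big)
\]
is a sum with independent random signs. Different pairs are independent.

Whp any two neurons have different $\eta^\mu$ for at least $a(1-a)p$ patterns. Combine this with Lemma~\ref{lem:mat}(c) for $\sigma'=0$ and $\delta=a(1-a)/2$. Each sum then has $cN$ coefficients of size at least $c/\sqrt N$. By the Erd\H os-Littlewood-Offord inequality \cite{Er}, $|\theta_i-\theta_j|\le2\vartheta_*$ has probability at most $C\vartheta_*$. If the claim fails for $\sigma$, this happens for $N/5$ pairs. That has probability at most $2^N(C\vartheta_*)^{N/5}\le4^{-N}$ for small $\vartheta_*$. A union bound over $\sigma$ finishes the proof. \qed
\end{pf}

Fix $e$. Let $p_0$ be the probability that a centred Gaussian of variance $\alpha(e_1^4\gamma_1^2+e_2^4\gamma_2^2)$ lies in $[1,2]$. We say that a set $T$ \emph{drives} a set $P$ with sign $\varsigma=\pm1$ if at least a fraction $p_0/4$ of $P$ lies outside $T$ and satisfies
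\begin{equation}
\sqrt{|T|}\le\varsigma(W_e\one_T)_i\le2\sqrt{|T|}.
\label{eq:drive}
\end{equation}

\begin{lem}
\label{lem:drive}
For every $\pi>0$ there are $M$ and $n>0$ such that whp the following holds. For every $P$ with $|P|\ge\pi$, every sign, and all disjoint non-empty $T_1,\ldots,T_M$ with $|T_l|\le n$, some $T_l$ drives $P$ with that sign.
\end{lem}
\begin{pf}
Fix the $T_l$ and condition on the pattern entries of their neurons. For $k=1,2$ consider the $M$ vectors
\[
\Big(|T_l|^{-1/2}N^{-1}\sum_{j\in T_l}v_{j,k}^\mu\Big)_{\mu\ge1}.
\]
Their entries are at most $C\sqrt n$. By (\ref{eq:rip}) in Appendix A, we may assume that their Gram matrix is within $\omega(Mn)$ of $\alpha\gamma_k$ times the identity. The pattern $\mu=0$ contributes only $O(|T_l|)$ to $W_e\one_{T_l}$.

Let $i$ be any other neuron. By Lindeberg's theorem, as $n\to0$ the $M$ events (\ref{eq:drive}) become independent with probability $p_0$. So for large $M$ and small $n$, fewer than $p_0M/2$ of them occur with probability at most $\pi/8$. Different neurons are independent. Hence there are at most $\pi N/4$ such neurons, except with probability $\exp(-c\pi N)$. For small $n$ this allows a union bound over the $\exp(CMn\log(1/n)N)$ choices of the $T_l$. At least half of any $P$ then lies outside the $T_l$ and satisfies (\ref{eq:drive}) for $p_0M/2$ values of $l$. Averaging over $l$ proves the lemma. \qed
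\end{pf}

\emph{The circuit.} Assume that the cycles of $\Phi$ have length at most two. We use one block, a \emph{relay}, for each transient point. We use one block, a \emph{latch}, for each cycle. Each two-cycle has one further block, an \emph{oscillator}. The blocks are numbered $b=1,\ldots,\bar b$. The relays come first, with $x$ before $\Phi(x)$ when both are transient. Each oscillator comes immediately after its latch.

A point of $\mathcal X$ is coded by the set of blocks that are on. A transient point is coded by its relay, and a fixed point by its latch. The two points of a two-cycle are coded by the latch alone, and by the latch together with the oscillator.

For $c\le b$ we define signs $\varsigma_{bc}$. The sign is $+$ in three cases: $c$ is the relay of $x$ and $b$ belongs to the code of $\Phi(x)$; $c=b$ is a latch; or $b$ is an oscillator and $c$ is its latch. In all other cases it is $-$.

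\emph{The blocks.} Put
\[
\psi=\varphi^{1/4},\qquad n_b=n_0\psi^{1-3^{-b}},\qquad w_0=\lambda,\qquad
w_b=\sqrt{n_b}\,(\log(1/n_b))^{-7}\quad(b\ge1).
\]
Then $\sqrt{n_b}\ll w_{b-1}$ and $n_b^2/n_{b-1}\ll n_0\psi\ll n_{\bar b}$ for $1\le b\le\bar b$.

Let $\sigma\in\cF$ and take $P_0$ from Lemma~\ref{lem:pool}. The on state is $+1$. If $\theta>0$ on $P_0$, the off state is $-1$ and $e=(2,0)$. Otherwise the off state is $0$ and $e=(1,1)$. In both cases $e=u(\mathrm{on})-u(\mathrm{off})$.

Start with pools $P_1=\cdots=P_{\bar b}=P_0$. Let $M$ belong to $\pi=(p_0/4)^{\bar b}/10$ in Lemma~\ref{lem:drive}. At stage $c$, Lemma~\ref{lem:mat}(d) with $n=n_c$ and sign $\varsigma_{cc}$ supplies $\bar bM$ disjoint candidates inside $P_c$. For each $b>c$, fewer than $M$ of them fail to drive $P_b$ with sign $\varsigma_{bc}$. So one candidate $T_c$ drives all later pools. Replace each later pool by its part outside $T_c$ that satisfies (\ref{eq:drive}).

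This produces disjoint blocks with $n_b\lesssim|T_b|\le n_b$. Put $F_{ic}=(W_e\one_{T_c})_i$. For $i\in T_b$ we have
\begin{equation}
w_c\le\varsigma_{bc}F_{ic}\le2\sqrt{n_c}\quad(c<b),\qquad\varsigma_{bb}F_{ib}\ge w_b .
\label{eq:F}
\end{equation}

\emph{The thresholds.} Let $T=\bigcup_bT_b$. For $i\in T_b$ put
\[
D_i^0=\begin{cases}
-w_{b-1}/2&\mbox{if $b$ is a relay},\\
-w_b/2&\mbox{if $b$ is a latch},\\
w_b/2-F_{i,b-1}&\mbox{if $b$ is an oscillator}.
\end{cases}
\]
Let $x^0=(u(\sigma)-u(\mathrm{off}))\one_T$. We request $D_i=D_i^0+e\cdot(\cJ x^0)_i$ on $T$, and apply Proposition~\ref{prop:rec} with $\delta=\sqrt\varphi\,n_0$. For each resulting $\sigma'$ and each $x\in\mathcal X$, let $\sigma^x$ agree with $\sigma'$ outside $T$ and carry the code of $x$ on the blocks.

Call a neuron \emph{exceptional} if it is excepted in Proposition~\ref{prop:rec}, or if $|(\cJ x^0)_i|\ge\lambda/200$, or if $|(\cJ e\one_{T_c})_i|\ge w_{c-1}/200$ for some $c$. By (\ref{eq:few}), the exceptional neurons form a fraction
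\[
n_*\lesssim\psi^2n_0+\sum_cn_c^2/n_{c-1}\ll n_0\psi .
\]
Every other neuron has $|F_{ic}|\le w_{c-1}/100$ for all $c$, and $|f_i(\sigma^x)-f_i(\sigma')|\le\lambda/50$. If it lies outside $T$, it keeps a stability of at least $\lambda/5$. If it lies in $T_b$, then
\begin{equation}
e\cdot f_i(\sigma^x)=D_i^0+\sum_{c\ \mathrm{on}}F_{ic}+O(\ep),
\label{eq:dv}
\end{equation}
and the sum has at most two terms. We evaluate it using (\ref{eq:F}).

\emph{Relay.} If the relay of a preimage is on, (\ref{eq:dv}) is at least $w_{b-1}/3$. Otherwise the earlier blocks that are on contribute negatively, and the other blocks contribute at most $w_{b-1}/50$. Then (\ref{eq:dv}) is at most $-w_{b-1}/3$.

\emph{Latch.} If the latch itself is on, or the relay of a point mapped into its cycle, (\ref{eq:dv}) is at least $w_b/3$. Otherwise it is at most $-w_b/3$.

\emph{Oscillator.} If its latch alone is on, (\ref{eq:dv}) is at least $w_b/3$. If both the latch and the oscillator are on, it is at most $-w_b/3$. If a relay $c$ with $\varsigma_{bc}=+$ is on, it is at least $w_c-2\sqrt{n_{b-1}}\ge w_b$, because $c\le b-2$. In all other cases it is at most $-w_{b-1}/2$.

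Thus in each case the sign of (\ref{eq:dv}) selects the code of $\Phi(x)$. The third state does not compete. For $e=(2,0)$ we have $\theta_i\ge\vartheta_*/3$, which excludes $0$. For $e=(1,1)$ we have $\theta_i\le-\vartheta_*/3$ and $|h_i+\theta_i|\le\lambda$, so $h_i\ge\vartheta_*/4$, which excludes $-1$. Hence
\[
g\big(\sigma_i^{\Phi(x)},f_i(\sigma^x)\big)\ge w_{\bar b}/3
\]
for all but $n_*N$ neurons.

Take $\kappa=n_0\psi$. Since $\omega(2\kappa)\ll w_{\bar b}$, Lemma~\ref{lem:trap}(ii) shows that $\cT$ maps the ball of radius $\kappa$ around $\sigma^x$ into the ball of radius $n_*+\kappa/4<\kappa$ around $\sigma^{\Phi(x)}$. Different codes are at distance at least $\min_b|T_b|\gg\kappa$. Different $\sigma'$ agree on $T$ and are at distance at least $R/2\gg\kappa$. So all the balls are disjoint. Their points lie within distance $2n_0$ of some $\sigma'$, so for small $\ep$ they lie in $\Omega_\zeta$. Finally $\kappa\le k/4$. This proves Theorem~\ref{thm:map}.

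\section{Conclusions}
\label{sec:con}
At extensive loading a retrieval valley of the BEG network does not contain a single attractor, even on the macroscopic scale. It contains exponentially many, arbitrarily close in energy to its bottom. A gap in the local field distribution does occur in true fixed points, up to $o(N)$ neurons. We do not claim that these states solve the replica-symmetric equations.

On finitely many macroscopic states, the period bound given by the Lyapunov function is the only restriction on the dynamics. Taking $\Phi$ to be a transposition gives exponentially many two-cycles in which a positive fraction of the neurons oscillates, without any self-coupling. The oscillation survives every perturbation of a sufficiently small positive fraction of the neurons. Taking $\Phi$ to be a path gives macroscopic transients of any prescribed finite length.

The constants $\kappa$ are small and have not been optimized. The construction gives no efficient way of finding the states, and it does not determine which attractor is reached from a random initial condition. In the SK model gapped states are inaccessible to low-degree algorithms \cite{HS}. A similar obstruction here would reconcile our results with simulations, in which an exact gap is hard to see.

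\section*{Appendix A}
We prove Lemma~\ref{lem:mat}. Let $V_k$ be the $N\times p$ matrix $(v_{i,k}^\mu)_{\mu\ge1}$. Part (a) follows from the standard bound $\|V_k\|\le C\sqrt N$, with Gaussian tails, for matrices with independent bounded centred entries \cite{V}.

(b) For a Euclidean unit vector $x$, the quantity $|V_k^Tx|^2$ is a sum of $p$ independent sub-exponential variables. By Bernstein's inequality it deviates from its mean by at most $C(\sqrt{pt}+t)$, except with probability $2\exp(-t)$. Take $t=CN|S|\log(3/|S|)$ and a union bound over $S$ and over a $1/4$-net of the sphere. Whp, for all $S$,
\begin{equation}
\big\|(V_kV_k^T/N-\alpha\gamma_k I)_{SS}\big\|\le\omega(|S|).
\label{eq:rip}
\end{equation}
The case $\#S=1$ controls the diagonal, and the pattern $\mu=0$ adds at most $C|S|$. This proves the first statement, after enlarging the constant in $\omega$. The same argument with $\#B$ in place of $p$ proves the second.

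(c) Fix $\sigma,\sigma'$. By the Berry-Esseen theorem each pattern violates the inequality with probability at most $\vartheta+o(1)$, and the patterns are independent. So $\delta p$ violations have probability at most $2^p(2\vartheta)^{\delta p}\le10^{-N}$ for small $\vartheta$. There are $9^N$ pairs.

(d) Let $W=\pm W_e$ and $n'=n\ell^{-3}$. We first show that whp every $S'$ with $|S'|=n'$ satisfies
\begin{equation}
\sum_{i,j\in S'}W_{ij}^2\ge cn'^2N .
\label{eq:frob}
\end{equation}
The pattern $\mu=0$ changes the Frobenius norm by $O(1)$ and can be ignored. Let $Y$ consist of the rows $Y_i$, $i\in S'$, of $(e_1V_1,e_2V_2)$. With $\|\cdot\|_4$ the Schatten norm,
\[
N^2\sum_{i,j\in S'}W_{ij}^2=\|Y\|_4^4-\sum_{i\in S'}|Y_i|^4 .
\]
The left-hand side has mean at least $cn'^2N^3$. Whp all $|Y_i|^2$ are within $o(N)$ of their mean. The norm $\|Y\|_4$ is a convex $1$-Lipschitz function of independent bounded vectors, and has order $N^{3/4}$. By Talagrand's inequality \cite{T1} it deviates from its median by more than $N^{0.6}$ with probability at most $4\exp(-cN^{1.2})$. A union bound over $S'$ gives (\ref{eq:frob}).

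Now let $|S|=n$. Averaging over subsets, we find $S'\subset S$ with $|S'|=n'$ and
\[
\langle\one_{S'},W\one_{S'}\rangle\ge-C\ell^{-6}n\,\omega(n)\ge-Cn^{3/2}\ell^{-11/2}.
\]
Let $W'$ be the restriction of $W$ to $S'$. Let $x$ be the vector of signs of a centred Gaussian vector with covariance $I+W'/\|W'\|$. Since $y\arcsin y\ge y^2$,
\[
\EE\langle x,W'x\rangle=\frac2{\pi N}\sum_{i,j}W'_{ij}\arcsin\frac{W'_{ij}}{\|W'\|}
\ge\frac{cn'^2}{\omega(n')}\ge cn^{3/2}\ell^{-5}.
\]
Fix an $x$ attaining at least this value. The quadratic forms of the indicators of its two sign classes add up to $\frac12\langle\one_{S'},W\one_{S'}\rangle+\frac12\langle x,W'x\rangle$. So one of them is at least $n^{3/2}\ell^{-6}$.

Let $T\subset S$ maximize $\langle\one_T,W\one_T\rangle-2\sqrt n\,\ell^{-7}|T|$. The maximum is at least $\frac12n^{3/2}\ell^{-6}$, so $|T|\ge n\ell^{-7}$ by (b). Removing one neuron cannot increase the value. Hence $(W\one_T)_i\ge\sqrt n\,\ell^{-7}$ on $T$.

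\section*{Appendix B}
\subsection*{Proof of Lemma~\ref{lem:gauss}}
Put $\tau=1/\log N$. Partition the finite set according to the values of $b$ and $m$, with each coordinate rounded towards zero to a multiple of $\tau$. A rounded $m$ has at most $C/\tau^2$ non-zero entries. Within a piece, each coordinate varies by at most $2\tau$.

Next, split each piece according to the rounded projection of $m$ on the top eigenvector of its covariance matrix in that piece, and repeat. Each round lowers the average trace of the covariance by at least the average top eigenvalue minus $C\tau^2$. So after at most $1/\tau$ rounds we reach a partition whose average top eigenvalue is at most $C\tau$. It has at most $\exp((\log N)^C)$ pieces.

Consider a piece with top eigenvalue at most $\sqrt\tau$. Such pieces carry mass $1-o(1)$. Let $\tilde m$ be $m$ minus its mean on the piece. Up to a translation and an error $O(\tau)$, $X$ equals $\tilde X=\sum_\mu v^\mu\circ\tilde m^\mu$. All coefficients are at most $2\tau$. So for any $\sigma,\sigma'$, the joint characteristic function of $\tilde X(\sigma)$ and $\tilde X(\sigma')$ is Gaussian up to $O(\tau)$, at each fixed argument. The covariance of $\tilde X(\sigma)$ is
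\[
\Gamma(\sigma)=\mathrm{diag}\big(\gamma_1|\tilde m_1(\sigma)|^2,\ \gamma_2|\tilde m_2(\sigma)|^2\big).
\]
The cross-covariances are $\gamma_k\,\tilde m_k(\sigma)\cdot\tilde m_k(\sigma')$. For independent $\sigma,\sigma'$ in the piece they have mean square $O(\sqrt\tau)$.

It follows that the characteristic function of $\tilde X$ on the piece differs by $o(1)$, in mean square, from that of the mixture of the laws $\mathcal N(0,\Gamma(\sigma))$. Second moments are bounded, so the bounded Lipschitz distance between the two laws tends to zero in mean.

The law $\mathcal N(0,\Gamma(\sigma))$ belongs to $\cC_V$ unless $|\tilde m_1(\sigma)|<\sqrt V$. By assumption such $\sigma$ have $\nu$-mass at most $\exp(-\sqrt N)$ in each piece, hence $o(1)$ in total. Since $\cC_V$ is convex and translation invariant, the lemma follows.

\subsection*{Proof of Lemma~\ref{lem:bulk}}
All quantities now refer to the enlarged network. Let $B$ consist of $\mu=0$ and the patterns with $|r^\mu(\sigma^*)|>M$, and let $B^c$ be its complement. Then $\#B\le CN/M^2$. The sums $\sum_{\mu\ge1}(v_{i,k}^\mu)^2$ equal $(p+p')\gamma_k+o(N)$, uniformly in $i$. So for $M^2\ge\gamma$ the quantity in the lemma is at least
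\[
2U^{B^c}(\sigma^*)-C/M^2-o(1).
\]
Let $\tau$ maximize $U^B+\lambda q$ over $\Omega'$. Since $\sigma^*\in\Omega'$,
\begin{equation}
U^{B^c}(\sigma^*)\ge\max_\Omega U_\lambda-U^B(\tau)-\lambda q(\tau).
\label{eq:bulk}
\end{equation}
We show that, for each fixed $B$ of this size, the right-hand side is at least $c$. This holds on the events of Lemma~\ref{lem:mat}(a),(b) and $U(\xi)\ge3/4$, except with probability $\exp(-cN)$, and $c$ does not depend on $M$. For large $M$, a union bound over $B$ then proves the lemma.

If $U^B(\tau)+\lambda q(\tau)\le1/2$, there is nothing to prove. Otherwise $q(\tau)\ge c$. Condition on the patterns in $B$, which determine $\tau$. For a small constant $\iota<\rho'$, choose a set $I$ with $|I|=\iota$ on which $|f_i^B(\tau)|\le C$. For each $i\in I$ choose a state $s_i\ne\tau_i$ and put $x_i=u(s_i)-u(\tau_i)$. Let $\tau'$ be $\tau$ with the neurons in $I$ set to zero.

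With probability $1-\exp(-cN)$ we have $\sum_{\mu\notin B}|m^\mu(\tau')|^2\le C$, and $cN$ patterns outside $B$ have $|r_1^\mu(\tau')|\ge c$ and $|r^\mu(\tau')|\le C$. These constants do not depend on $\iota$. Given the entries of the neurons outside $I$, the variables
\[
Y_i=x_i\cdot\Big(f_i^B(\tau)+\sum_{\mu\notin B}v_i^\mu\circ m^\mu(\tau')\Big),\qquad i\in I,
\]
are independent. The $cN$ selected patterns contribute an asymptotically Gaussian term with variance at least $c$. The rest is independent of this term and has bounded second moment. Hence $\Pr(Y_i\ge2)\ge c_0$, with $c_0$ independent of $\iota$. With probability $1-\exp(-c\iota N)$, the set $I'=\{i\in I:Y_i\ge2\}$ has $|I'|\ge c_0\iota/2$.

Switch the neurons of $I'$ to the states $s_i$. The new configuration lies in $\Omega$. We apply Lemma~\ref{lem:mat}(b) to the restrictions of $\cJ$ and $\cJ^{B^c}$ to $I$. By (\ref{eq:exp}), $U_\lambda$ increases by at least
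\[
(2-\lambda)|I'|-C\iota\,\omega(\iota)\ge c_0\iota/2
\]
if $\iota$ is small. By Bernstein's inequality $U^{B^c}(\tau)\ge-c_0\iota/4$, except with probability $\exp(-cN)$. So the right-hand side of (\ref{eq:bulk}) is at least $c_0\iota/4$, as required.

\end{document}
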